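\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Relative Error Sketches of the Gaussian Kernel Distance\\ in Less Than $1/\eps^2$ Time per Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel distance between two point sets is the distance between their means in a reproducing kernel Hilbert space (RKHS). Known sketches that preserve the Gaussian kernel distance in $\R^d$ within $(1\pm\eps)$ spend at least $1/\eps^2$ time on each point. We give an oblivious linear sketch that spends $\tO(d\,(d/\eps)^{\gamma})$ amortized time per point, for data of any diameter. Here $\gamma=1.26$, and $\gamma$ can be any constant above $1$ when the number $n$ of points is a large enough polynomial in $d/\eps$.

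The same sketch multiplies any Gaussian Gram matrix by any signed vector in time $n^{1.63}\,\poly(d/\eps)$, with relative error in the RKHS norm. In both results the remaining additive term affects the time only polylogarithmically. We show that the best exponent for this product equals the exponent of evaluating a multilinear form at many points, so a near-linear algorithm would refute the $k$-clique hypothesis. If relative error is measured in $\ell_2$ instead, then quadratic time is necessary under SETH.
\end{abstract}

\section{Introduction}

Kernel methods access a data set $X=\{x_1,\dots,x_n\}\subset\R^d$ through its Gram matrix $G$, where $G_{i,j}=K(x_i,x_j)$. We study the Gaussian kernel, and scale the data so that $K(x,y)=e^{-\|x-y\|^2/2}$. A weight vector $w\in\R^n$ defines a function $f_w=\sum_i w_iK(x_i,\cdot)$ in the RKHS, with norm
\[
D_K(w)=\|f_w\|_{\mathcal H_K}=\sqrt{w^\top Gw}.
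\]
If $w$ is $1/|P|$ on a set $P$ and $-1/|Q|$ on a set $Q$, this is the \emph{kernel distance} between $P$ and $Q$, also called the maximum mean discrepancy~\cite{GBRSS12}.

Direct evaluation takes $O(n^2d)$ time. The $n^2$ terms can cancel almost completely, so a small additive error may say nothing about $D_K(w)$, and one asks for $(1\pm\eps)$ relative error. The usual approach maps each point to a random feature vector and adds the vectors. It needs $1/\eps^2$ features, and so $n/\eps^2$ time. At $\eps=1/\sqrt n$ this is no better than direct evaluation. As we explain below, that is also the accuracy needed to approximate the whole vector $Gw$.

In this paper we show that the time per point can be about the square root of the number of features.

\subsection{Existing Bounds for Gaussian Kernel Sketches}

The random Fourier features of Rahimi and Recht~\cite{RR07} approximate $K$ with additive error. Chen and Phillips~\cite{CP17} showed that $\Theta(\eps^{-2}\log n)$ of them are necessary and sufficient for relative error between all pairs of \emph{single points}; see also Cheng et al.~\cite{CJWW23}. Mahabadi, Silwal and Wagner~\cite{MSW26} compute $m$ Fourier features in $O((d+m)\log d)$ time. They also show that evaluating a feature map of accuracy $\eps$ at one point takes nearly $d+1/\eps^2$ time.

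For point \emph{sets}, Phillips and Tai~\cite{PT20} use the tensor sketch of Ahle et al.~\cite{AKKPVWZ20} to obtain relative error $\eps$ plus an additive term $\eta$. Up to logarithmic factors, their time per point is
\begin{itemize}
\item $d^2/\eps^2+ds$, where $s$ depends on $d$, $\log(1/\eta)$ and the $\ell_\infty$ radius of the data, or
\item $s^3/\eps^2+s^2d$, where $s$ depends on $\log(1/\eta)$ and the $\ell_2$ radius of the data.
\end{itemize}
The oblivious subspace embeddings of \cite{AKKPVWZ20} likewise spend at least $k/\eps^2$ time per point on a $k$-dimensional subspace.

For the vector $Gw$, the fast Gauss transform~\cite{GS91} takes time exponential in $d$. In high dimensions, subquadratic algorithms are known when $w$ is nonnegative~\cite{BIMW21,SSX25}. Indyk et al.~\cite{IKSW25} allow signed $w$ and obtain error $\eps\|w\|$ in $\tO(dn^{1.89}/\eps^2)$ time, provided the entries of $G$ sum to $O(n)$. Very high accuracy requires quadratic time under the Strong Exponential Time Hypothesis (SETH)~\cite{BIS17}. Shah, Silwal and Xu~\cite{SSX25} leave open the complexity of relative error for signed $w$.

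\subsection{Our Results}

We construct two random feature maps $a$ and $b$, independent of the data. The sketch of $w$ is the pair $a(w)=\sum_iw_ia(x_i)$, $b(w)=\sum_iw_ib(x_i)$. The estimate is a \emph{difference} of squared norms, and it satisfies
\begin{equation}\label{eq:rel}
\Big|\,\|a(w)\|^2-\|b(w)\|^2-D_K(w)^2\,\Big|\le \eps\,D_K(w)^2+\eta\|w\|_1^2 .
\end{equation}
Each feature vector is a list of outer products of vectors of length $\tO(d/\eps)$. It is never written down, because the sums $a(w)$ and $b(w)$ can be computed as matrix products.

In Section~\ref{sec:dist} we show that this takes $\tO(nd\,(d/\eps)^{\gamma})$ time when $n\ge d/\eps$. Here $\gamma=1.26$, and any fixed $\gamma>1$ is allowed when $n\ge(d/\eps)^{C(\gamma)}$. The time is polylogarithmic in $1/\eta$. Repeating with smaller $\eta$ removes the additive term altogether. For data of bounded radius the time per point becomes $\tO((d+\sqrt d/\eps)^\gamma)$.

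In Section~\ref{sec:matvec} we approximate $Gw$. For $\lambda\in(0,1]$ write $\|u\|_\lambda^2=u^\top(G+\lambda I)u$. For any $X$ and $w$ we compute a vector $y$ such that
\begin{equation}\label{eq:matvec}
|u^\top(y-Gw)|\le\eps\,\|u\|_\lambda\|w\|_\lambda\qquad\text{for all }u\in\R^n .
\end{equation}
This is the accuracy one would get from a $(1\pm\eps)$ spectral approximation of $G+\lambda I$. The time is $n^{1.63}\,\poly(d/\eps,\log(1/\lambda))$. It remains subquadratic for $\lambda=2^{-n^{o(1)}}$, with no assumption on the rank, sparsity or conditioning of $G$.

Two sections give lower bounds. Section~\ref{sec:l2} shows that the guarantee $\|y-Gw\|\le\eps\|Gw\|$ requires $n^{2-o(1)}$ time under SETH, which answers the question in \cite{SSX25}. Section~\ref{sec:multi} shows that the best exponent of $n$ for (\ref{eq:matvec}) is \emph{equal} to that of evaluating a multilinear form with $n$ coefficients at $n$ points. This exponent is at most $(\omega+1)/2$, and at least $2\omega/3$ under the $k$-clique hypothesis, where $\omega$ is the matrix multiplication exponent.

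\paragraph{Earlier ideas that we use.}
Factoring the kernel over coordinates follows \cite{PT20}. Sketching one tensor factor at a time follows \cite{AKKPVWZ20,RR20}. Our two-sided sketches are those that Kressner, Vandereycken and Voorhaar~\cite{KVV23} use to reconstruct low-rank tensor trains. Combining two approximations so that their errors multiply is the principle behind doubly robust estimation~\cite{BR05} and the sparse grid combination technique~\cite{GSZ92}. Batching outer products by matrix multiplication is standard in multipoint evaluation~\cite{NZ04}. To our knowledge the signed quadratic estimator for these sketches, its variance bound, and the consequences above are new.

\subsection{Implications in Machine Learning and Data Analysis}

\paragraph{Streaming and oblivious embeddings.}
The sketch is linear in $w$. It can be built in one pass over batches of points, merged across machines, and subtracted to compare data sets. It preserves a $k$-dimensional subspace of weight vectors with $k/\eps$ in place of $1/\eps$ in the running time.

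\paragraph{Two-sample testing.}
Kernel tests are often calibrated with random signs $w$. Then $w^\top Gw$ has mean $n$ and standard deviation $\sqrt2\|G-I\|_F$, so resolving its fluctuations takes $\eps\approx\|G-I\|_F/n$. When $\sum_{j\ne i}G_{i,j}^2$ is constant on average, this is $\eps\approx1/\sqrt n$. Earlier sketches then take quadratic time, while ours takes $\tO(n^{1.63}\poly(d))$.

\paragraph{Evaluating kernel expansions.}
Guarantee (\ref{eq:matvec}) says that $y=G(w+v)+\lambda v$ for some $v$ with $\|v\|_\lambda\le\eps\|w\|_\lambda$. Up to terms that vanish with $\lambda$, the entries of $y$ are therefore the exact values of a function within RKHS distance $\eps\|f_w\|$ of $f_w$. This is meaningful even for the large, cancelling coefficients produced by kernel interpolation.

\section{Basic Bounds and a Product Approximation}\label{sec:basic}

The notation $\tO$ hides polylogarithmic factors in $n$, $d$, $1/\eps$, $1/\delta$, $1/\eta$ and $1/\lambda$. Sections~\ref{sec:dist} and~\ref{sec:matvec} count arithmetic operations, with unit cost for random samples and elementary functions. Sections~\ref{sec:l2} and~\ref{sec:multi} use the word RAM, and the hardness hypotheses refer to randomized algorithms.

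\paragraph{Matrix products.}
Let $\MM(n,m)$ bound the cost of multiplying an $m\times n$ matrix by an $n\times m$ matrix, and also an $n\times m$ matrix by an $m\times m$ matrix. Cutting into square blocks gives
\begin{equation}\label{eq:mm}
\MM(n,m)=O\big((n+m)\,m^{\gamma}\big)
\end{equation}
for every $\gamma>\omega-1$. The bound $\omega\le9/4$~\cite{OAI26} allows $\gamma=1.26$. The earlier bound $\omega<2.372$~\cite{ADVXXZ25} allows $\gamma=1.38$, and Strassen's algorithm already gives $\gamma<2$. By a theorem of Lotti and Romani~\cite{LR83}, for every $\gamma>1$ there is a $C(\gamma)$ such that (\ref{eq:mm}) holds whenever $n\ge m^{C(\gamma)}$.

\paragraph{Gaussian projections.}
A \emph{Gaussian projection} is a matrix $\Omega$ with $m$ rows and independent $\mathcal N(0,1/m)$ entries. We have $\E[\Omega^\top\Omega]=I$. For a standard Gaussian vector $g$, the variance of $g^\top Mg$ is $\|M\|_F^2+\mathrm{tr}(M^2)\le2\|M\|_F^2$. Hence for fixed matrices $M$ and $U$,
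\begin{equation}\label{eq:gauss}
\E\ip{\Omega^\top\Omega-I}{M}^2\le\frac2m\|M\|_F^2,
\qquad
\E\|\Omega U\|_F^4\le\Big(1+\frac2m\Big)\|U\|_F^4 .
\end{equation}
The second bound follows from the first with $M=UU^\top$.

\paragraph{Product features.}
We next replace $K$ by a product of low-rank kernels. Each factor is a periodic Gaussian. The periods are random, so distant points are unlikely to look close in every factor.

\begin{lemma}\label{lem:product}
For $\eta,\delta\in(0,1/2]$ there are $T=O(d\log(n/\delta))$, $q=O(\log(T/\eta))$, and random maps $\phi_1,\dots,\phi_T$ from $\R^d$ to unit vectors in $\R^q$, each computable in $O(q)$ time, with the following property. Let $\phi=\phi_1\otimes\dots\otimes\phi_T$. For every fixed set $X$ of at most $n$ points, with probability at least $1-\delta$,
\[
|\ip{\phi(x)}{\phi(y)}-K(x,y)|\le\eta\qquad\text{for all }x,y\in X.
\]
\end{lemma}

\begin{proof}
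Let $\Lambda\ge2$ be an integer and $\tau\in[\Lambda,2\Lambda]$. Take weights $c_j\propto e^{-2\pi^2j^2/\tau^2}$ that sum to $1$ over $|j|\le\Lambda^2$, and set
\[
\theta_\tau(s)=\sum_{|j|\le\Lambda^2}c_j\cos(2\pi js/\tau).
\]
Then $\theta_\tau(s-s')=\ip{\psi_\tau(s)}{\psi_\tau(s')}$, where the unit vector $\psi_\tau(s)$ has the $q=2\Lambda^2+1$ coordinates $\sqrt{c_0}$, $\sqrt{2c_j}\cos(2\pi js/\tau)$ and $\sqrt{2c_j}\sin(2\pi js/\tau)$, for $1\le j\le\Lambda^2$. Poisson summation gives
\[
\sum_{j\in\mathbb Z}e^{-2\pi^2j^2/\tau^2}\cos(2\pi js/\tau)=\frac{\tau}{\sqrt{2\pi}}\sum_{l\in\mathbb Z}e^{-(s+l\tau)^2/2}.
\]
On the left, a term with $|j|>\Lambda^2$ is at most $e^{-|j|}$ in absolute value. On the right, all terms but the largest have $|s+l\tau|\ge\Lambda/2$. Dividing by the value at $s=0$ gives
\begin{equation}\label{eq:theta}
\theta_\tau(s)=e^{-\mathrm{dist}(s,\tau\mathbb Z)^2/2}+O(e^{-\Lambda^2/8}).
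\end{equation}

Let $J=\lceil\log_2(n^2/\delta)\rceil$ and $T=dJ$. For each coordinate $x^{(i)}$ use $J$ factors $\psi_\tau(x^{(i)}/\sqrt J)$, each with an independent $1/\tau$ uniform in $[1/(2\Lambda),1/\Lambda]$. Fix $x,y$ and let $s_i=(x^{(i)}-y^{(i)})/\sqrt J$.

If every $|s_i|\le\Lambda/2$, then each factor is $e^{-s_i^2/2}+O(e^{-\Lambda^2/8})$ by (\ref{eq:theta}). The factors lie in $[-1,1]$, so their product is $K(x,y)+O(Te^{-\Lambda^2/8})$.

Otherwise some $|s_i|>\Lambda/2$, and $K(x,y)\le e^{-\Lambda^2/8}$. Now $s_i/\tau$ is uniform on an interval of length $L\ge1/4$. It is within $1/20$ of an integer with probability at most $(L+1)/(10L)\le1/2$. So with probability at least $1-2^{-J}$, some factor has $\mathrm{dist}(s_i,\tau\mathbb Z)\ge\Lambda/20$, and the product is $O(e^{-\Lambda^2/800})$.

Take a union bound over the pairs, and let $\Lambda^2$ be a large multiple of $\log(T/\eta)$.
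\end{proof}

\paragraph{Roadmap.}
By Lemma~\ref{lem:product} it suffices to estimate inner products between sums of product vectors in $(\R^q)^{\otimes T}$. If $\hat k_1$ and $\hat k_2$ estimate $k_1$ and $k_2$, then
\[
k_1\hat k_2+\hat k_1k_2-\hat k_1\hat k_2=k_1k_2-(\hat k_1-k_1)(\hat k_2-k_2).
\]
So two sketches of dimension $m$ give error $1/m$, where each alone gives $1/\sqrt m$. We will extend this identity to $T$ factors in such a way that each term keeps at most one factor exact. First we show why the error of $Gw$ should be measured in the RKHS.

\section{Lower Bounds for Relative Error in $\ell_2$}\label{sec:l2}

The orthogonal vectors problem asks whether two sets $P,Q\subset\{0,1\}^D$ of size $n$ contain $x\in P$ and $z\in Q$ with $\ip xz=0$. For $D=\lceil\log^2n\rceil$ it needs $n^{2-o(1)}$ time under SETH~\cite{Wil05}. We encode it in kernel values as in \cite{BIS17}. The obstacle is that the diagonal of $G$ normally dominates $\|Gw\|$. We remove it by replacing each weighted point with two nearby points of opposite sign.

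\begin{theorem}\label{thm:seth}
Fix $\eps<1$. Under SETH, computing $y$ with $\|y-Gw\|\le\eps\|Gw\|$ requires $n^{2-o(1)}$ time. This holds even for $d=O(\log^2n)$, coordinates of $O(\log^3n)$ bits, and $w\in\{-1,0,1\}^n$.
\end{theorem}

\begin{proof}
Let $L$ be the smallest perfect square above $3\ln n$. Map $x\in P$ to $\tilde x=\sqrt L\,(x,\mathbf 1-x,0)$ and $z\in Q$ to $\tilde z=\sqrt L\,(-z,0,\mathbf 1-z)$. Then $K(\tilde x,\tilde z)=\kappa e^{-L\ip xz}$ with $\kappa=e^{-LD}$. Let $h$ be the largest power of two below $\kappa e^{-L}$. Use the $3n$ points $(\tilde x,\pm h)$ with weights $\pm1$, and $(\tilde z,1)$ with weight $0$.

The entry of $Gw$ at $(\tilde x,\pm h)$ has absolute value at most $n(1-e^{-2h^2})\le2nh^2$. The entry at $(\tilde z,1)$ is
\[
2e^{-(1+h^2)/2}\sinh(h)\sum_{x\in P}K(\tilde x,\tilde z),
\]
and the factor before the sum lies in $[h,2h]$. If there is an orthogonal pair, then $\|Gw\|\ge h\kappa$. If there is none, every entry is at most $2nh\kappa e^{-L}$ in absolute value, so $\|Gw\|=O(h\kappa n^{-3/2})$. Since $\|y\|$ is within a constant factor of $\|Gw\|$, it separates the two cases.
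\end{proof}

\section{Relative Error Bounds for Kernel Distances}\label{sec:dist}

Say that a random linear operator $N$ on a Euclidean space \emph{has error $\alpha$} if
\[
\E\ip{f}{(N-I)g}^2\le\alpha\|f\|^2\|g\|^2\qquad\text{for all fixed }f,g .
\]
Summing over pairs of rows shows that, for fixed matrices $U$ and $V$,
\begin{equation}\label{eq:amm}
\E\|U(N-I)V^\top\|_F^2\le\alpha\|U\|_F^2\|V\|_F^2 .
\end{equation}

\paragraph{Multiplying errors.}
A \emph{chain} sketches the factors of $(\R^q)^{\otimes T}$ from left to right. It uses independent Gaussian projections $\Omega_1,\dots,\Omega_T$ with $m\ge2T$ rows. Set $L_0=1$ and
\[
\bar L_t=L_{t-1}\otimes I_q,\qquad L_t=\Omega_t\bar L_t,\qquad \Delta_t=L_t^\top L_t-\bar L_t^\top\bar L_t .
\]
These operators act on the first $t$ factors, and $\Delta_t$ is the error made at step $t$. Since $\bar L_t^\top\bar L_t=L_{t-1}^\top L_{t-1}\otimes I_q$, the errors telescope:
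\begin{equation}\label{eq:tele}
I=L_T^\top L_T-\sum_{t=1}^T\Delta_t\otimes I .
\end{equation}
The identity operators on the right act on the last $T-t$ factors, and are too large to apply. We replace them with estimates.

\begin{lemma}\label{lem:main}
For $1\le t\le T$, let $N_t$ be an operator with error $\alpha$ on the last $T-t$ factors. Assume $(N_1,\dots,N_T)$ is independent of the chain; the $N_t$ may depend on each other. Then
\[
N=L_T^\top L_T-\sum_{t=1}^T\Delta_t\otimes N_t
\]
satisfies $\E[N]=I$ and has error $(4T/m)\,\alpha$.
\end{lemma}

\begin{proof}
Fix unit vectors $f$ and $g$. By (\ref{eq:tele}),
\[
\ip f{(N-I)g}=-\sum_{t=1}^T\xi_t,\qquad \xi_t=\ip{f}{(\Delta_t\otimes(N_t-I))\,g}.
\]
We have $\Delta_t=\bar L_t^\top(\Omega_t^\top\Omega_t-I)\bar L_t$. So $\xi_t$ has mean zero given $\Omega_1,\dots,\Omega_{t-1}$ and all of $N_1,\dots,N_T$, and these variables determine $\xi_1,\dots,\xi_{t-1}$. Hence $\E[N]=I$ and $\E(\sum_t\xi_t)^2=\sum_t\E\,\xi_t^2$.

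Write $(\bar L_t\otimes I)f$ and $(\bar L_t\otimes I)g$ as matrices $U_t$ and $V_t$ whose columns are indexed by the last $T-t$ factors. Then
\[
\xi_t=\big\langle\,\Omega_t^\top\Omega_t-I,\;U_t(N_t-I)V_t^\top\,\big\rangle .
\]
The three objects $\Omega_t$, $N_t$ and $(U_t,V_t)$ are independent. Averaging over $\Omega_t$ with (\ref{eq:gauss}), and then over $N_t$ with (\ref{eq:amm}), gives
\[
\E\,\xi_t^2\le\frac2m\,\E\|U_t(N_t-I)V_t^\top\|_F^2\le\frac{2\alpha}m\,\E\big[\|U_t\|_F^2\|V_t\|_F^2\big].
\]
The matrix $U_{t+1}$ is a rearrangement of the entries of $\Omega_tU_t$, and $\|U_1\|_F=1$. So (\ref{eq:gauss}) gives $\E\|U_t\|_F^4\le(1+2/m)^{t-1}$, and the same holds for $V_t$. By Cauchy--Schwarz,
\[
\sum_{t=1}^T\E\,\xi_t^2\le\frac{2\alpha}m\sum_{t=1}^T\Big(1+\frac2m\Big)^{t-1}\le\alpha\,(e^{2T/m}-1)\le\frac{4T}m\,\alpha . \qedhere
\]
\end{proof}

The zero operator has error $1$. Taking every $N_t=0$ shows that a plain chain $L_T^\top L_T$ has error $4T/m$.

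\paragraph{The sketch.}
Run a second, independent chain from right to left, with projections $\Omega'_t$. Let $R_t$ be its sketch of the last $T-t$ factors, with $R_T=1$. Each $N_t=R_t^\top R_t$ has error $4T/m$. By Lemma~\ref{lem:main}, the resulting operator $N$ has error
\begin{equation}\label{eq:alpha}
\alpha=16T^2/m^2 .
\end{equation}
To describe $N$ on data points, set $\ell_0(x)=\rho_T(x)=1$ and
\[
\ell_t(x)=\Omega_t\big(\ell_{t-1}(x)\otimes\phi_t(x)\big),\qquad
\rho_{t-1}(x)=\Omega_t'\big(\phi_t(x)\otimes\rho_t(x)\big).
\]
Define the two feature maps by concatenation:
\[
a(x)=\big(\ell_{t-1}(x)\otimes\phi_t(x)\otimes\rho_t(x)\big)_{t=1}^{T},\qquad
b(x)=\big(\ell_t(x)\otimes\rho_t(x)\big)_{t=1}^{T-1}.
\]
In the definition of $N$, the term $L_T^\top L_T$ cancels with the first part of $\Delta_T$. What remains is
\begin{equation}\label{eq:signed}
\ip{\phi(x)}{N\phi(y)}=\ip{a(x)}{a(y)}-\ip{b(x)}{b(y)}.
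\end{equation}

\begin{lemma}\label{lem:time}
Given $X$ and $w$, the sums $a(w)$ and $b(w)$, and all $n$ numbers $\ip{a(x_i)}{a(w)}-\ip{b(x_i)}{b(w)}$, can be computed in $O(Tq\,\MM(n,m))$ time.
\end{lemma}

\begin{proof}
Let $A_t$ be the matrix with rows $\ell_{t-1}(x_i)\otimes\phi_t(x_i)$, and $B_t$ the matrix with rows $\rho_t(x_i)$. They have at most $qm$ and $m$ columns. The vectors $\ell_t(x_i)$ are the rows of $A_t\Omega_t^\top$, and the vectors $\rho_t(x_i)$ are obtained in the same way. The $t$th block of $a(w)$ is $C_t=A_t^\top\mathrm{diag}(w)B_t$. Its inner product with the $t$th block of $a(x_i)$ is the inner product of the $i$th rows of $A_tC_t$ and $B_t$. Each of these matrix products costs $O(q\,\MM(n,m))$. The blocks of $b$ are handled in the same way.
\end{proof}

\begin{theorem}\label{thm:dist}
For all $n,d,k$ and $\eps,\eta\in(0,1/2)$ there is a distribution over maps $a,b$ on $\R^d$, with $\tO(d^3k^2/\eps^2)$ coordinates, such that the following hold.
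\begin{enumerate}
\item For every set $X$ of at most $n$ points and every $k$-dimensional subspace $W$ of weight vectors, with probability at least $9/10$, inequality (\ref{eq:rel}) holds for all $w\in W$.
\item For any $w$, the sketch $(a(w),b(w))$ is computed in $\tO(d\,\MM(n,dk/\eps))$ time.
\end{enumerate}
When $n\ge dk/\eps$, the time per point is $\tO(d\,(dk/\eps)^\gamma)$, with $\gamma$ as in (\ref{eq:mm}).
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:product} with error $\eta/2$ and $\delta=1/20$, and condition on its success. Then $f=\sum_iw_i\phi(x_i)$ satisfies $\big|\|f\|^2-D_K(w)^2\big|\le\eta\|w\|_1^2/2$ for every $w$. By (\ref{eq:signed}), the estimate in (\ref{eq:rel}) equals $\ip f{Nf}$.

Set $m=\lceil20Tk/\eps\rceil$. As $w$ ranges over $W$, the vectors $f$ form a subspace of dimension at most $k$. Let the rows of $U$ be an orthonormal basis for it. By (\ref{eq:amm}) and (\ref{eq:alpha}),
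\[
\E\|U(N-I)U^\top\|_F^2\le16T^2k^2/m^2\le\eps^2/25 .
\]
So with probability at least $24/25$, every such $f$ has $\big|\ip f{Nf}-\|f\|^2\big|\le\eps\|f\|^2$. The two bounds together give (\ref{eq:rel}). The sketch has $O(Tqm^2)$ coordinates, and Lemma~\ref{lem:time} gives the time.
\end{proof}

\begin{corollary}\label{cor:pure}
If $D_K(w)>0$, then with probability at least $9/10$ it can be computed within a factor $1\pm\eps$ in time $\tO(nd\,(d/\eps)^\gamma)$. Here $\tO$ also hides powers of $\log(2\|w\|_1/D_K(w))$.
\end{corollary}

\begin{proof}
If $n<d/\eps$, evaluate directly. Otherwise scale so that $\|w\|_1=1$. In round $j=1,2,\dots$, apply Theorem~\ref{thm:dist} with $k=1$, accuracy $\eps/4$ and $\eta_j=2^{-2^j}$. Let $E_j$ be the median of $O(j)$ independent estimates, so that it violates (\ref{eq:rel}) with probability at most $2^{-j}/10$. Stop when $E_j\ge4\eta_j/\eps$.

Suppose no round fails. At the stopping round, $|E_j-D_K(w)^2|\le\frac\eps4(D_K(w)^2+E_j)$, so $E_j/D_K(w)^2\in[1-\eps,1+\eps]$. The algorithm has stopped once $\eta_j\le\eps D_K(w)^2/8$, since then $E_j\ge\frac58D_K(w)^2\ge5\eta_j/\eps$.
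\end{proof}

The case $D_K(w)=0$ is found by sorting, since it occurs only when the weights sum to zero at each distinct point.

\paragraph{Polynomial kernels and bounded radius.}
Lemma~\ref{lem:main} accepts any sketch for the right-hand factors, and the two sides may have different sizes. This improves the dependence on $d$ in the setting of the second bound of \cite{PT20}.

\begin{theorem}\label{thm:poly}
For the kernel $\ip xy^p$ there is an oblivious linear sketch that estimates $D_K(w)^2$ within a factor $1\pm\eps$, with probability at least $9/10$, in time $p^{O(1)}\,\tO(\MM(n,d+\sqrt d/\eps))$. For the Gaussian kernel on points of norm at most $\mathcal M$, the error bound in (\ref{eq:rel}) is achieved in the same time with $p=O(\mathcal M^2+\log(1/\eta))$.
\end{theorem}

\begin{proof}
Here $\phi(x)=x^{\otimes p}$, so $T=p$ and $q=d$. Ahle et al.~\cite{AKKPVWZ20} (see also \cite[Section 2]{PT20}) give, for each $j\le p$, a random matrix $S$ with $m'$ rows such that $S^\top S$ has error $O(p/m')$ on $(\R^d)^{\otimes j}$, and $Sx^{\otimes j}$ takes $\tO(p(m'+d))$ time. Use these operators as the $N_t$ in Lemma~\ref{lem:main}, with $N_T=1$ and
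\[
m=\big\lceil2p+p/(\eps\sqrt d)\big\rceil,\qquad m'=\big\lceil Cp\sqrt d/\eps\big\rceil .
\]
For a large constant $C$, the operator $N$ has error $O(p^2/(mm'))\le\eps^2/10$. Chebyshev's inequality gives the accuracy. The matrices in the proof of Lemma~\ref{lem:time} now have at most $\max(dm,m')=O(p(d+\sqrt d/\eps))$ columns, which gives the time.

For the Gaussian kernel, truncate $K(x,y)=e^{-(\|x\|^2+\|y\|^2)/2}\sum_j\ip xy^j/j!$ at degree $p$. This changes each value by at most $\sum_{j>p}\mathcal M^{2j}/j!\le\eta/2$. The truncated squared distance is a sum of $p+1$ nonnegative terms, each a squared distance for a polynomial kernel with rescaled weights. Each is estimated with root mean square error at most $\eps/\sqrt{10}$ times its value. By the triangle inequality, so is their sum.
\end{proof}

\section{Relative Error Bounds for Gram Matrix Products}\label{sec:matvec}

Guarantee (\ref{eq:matvec}) concerns the inner products of one vector $f_w$ with an $n$-dimensional subspace. It therefore needs error $\alpha\approx1/n$. An ordinary sketch would use about $n$ features per point, while (\ref{eq:alpha}) needs only $m\approx T\sqrt n$.

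\begin{lemma}\label{lem:matvec}
Let $\eps,\delta,\lambda\in(0,1]$. Take $\phi$ from Lemma~\ref{lem:product} with error $\eps\lambda/(2n)$ and failure probability $\delta/2$, and let $\Phi$ have rows $\phi(x_i)$. Let $N$ be independent of $\phi$, with error $\alpha\le\delta\eps^2/(18n)$. Then for each fixed $w$, the vector $y=\Phi N\Phi^\top w$ satisfies (\ref{eq:matvec}) with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Condition on the success of Lemma~\ref{lem:product}. Then $\|\Phi\Phi^\top-G\|\le\eps\lambda/2$, so $H=\Phi\Phi^\top+\lambda I$ satisfies $H\preceq\frac32(G+\lambda I)$. Let $e=\Phi(N-I)\Phi^\top w$. Since $\|H^{-1/2}\Phi\|_F^2\le n$, inequality (\ref{eq:amm}) gives
\[
\E\|H^{-1/2}e\|^2\le\alpha n\,\|\Phi^\top w\|^2\le\frac{\delta\eps^2}{18}\,w^\top Hw .
\]
So with probability at least $1-\delta/2$ we have $\|H^{-1/2}e\|\le\frac\eps3\|H^{1/2}w\|$. In that case, for every $u$,
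\[
|u^\top e|\le\tfrac\eps3\|H^{1/2}u\|\,\|H^{1/2}w\|\le\tfrac\eps2\|u\|_\lambda\|w\|_\lambda .
\]
Finally $y-Gw=e+(\Phi\Phi^\top-G)w$. The second term contributes at most $\frac{\eps\lambda}2\|u\|\|w\|\le\frac\eps2\|u\|_\lambda\|w\|_\lambda$.
\end{proof}

\begin{theorem}\label{thm:matvec}
Given any $n$ points in $\R^d$, any $w\in\R^n$ and any $\eps,\delta,\lambda\in(0,1]$, we can compute a vector $y$ that satisfies (\ref{eq:matvec}) with probability at least $1-\delta$, in time
\[
\tO\big(d^{2.26}\,n^{1.63}/(\eps^2\delta)^{0.63}\big).
\]
\end{theorem}

\begin{proof}
By (\ref{eq:alpha}), Lemma~\ref{lem:matvec} applies with $m=O(T\sqrt{n/\delta}/\eps)$. By (\ref{eq:signed}), Lemma~\ref{lem:time} computes $y$. If $m\le n$, this takes $O(Tq\,nm^{1.26})$ time. If $m>n$, computing $Gw$ directly is within the same bound.
\end{proof}

\section{Lower Bounds and Relation to Multilinear Evaluation}\label{sec:multi}

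We now identify the best exponent of $n$ in Theorem~\ref{thm:matvec} with that of a purely algebraic problem.

An instance of \emph{multilinear evaluation} consists of $n=p^r$ tensors $z=z^1\otimes\dots\otimes z^r$, given by their factors in the unit ball of $\R^p$, and a vector $c\in\R^n$ with $\|c\|\le1$. Let $Z$ be the $n\times n$ matrix with these tensors as rows, so that $\|Z\|\le\sqrt n$. The task is to compute $Zc$ and $Z^\top c$ within Euclidean error $\eta$. The first product evaluates the $r$-linear form with coefficients $c$ at $n$ points.

In this section algorithms may fail with probability $\delta$, and we ignore fixed polynomial factors in the bit length of the input numbers. Define two exponents.
\begin{itemize}
\item $\beta_G$ is the infimum of all $\beta$ such that (\ref{eq:matvec}), with $\eps=1/8$, can be achieved in time $n^\beta\,\poly(d,1/\delta,\log(1/\lambda))$.
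\item $\beta_M$ is the infimum of all $\beta$ for which there is a constant $C$ such that, for every fixed $r$, multilinear evaluation takes time $O(n^\beta(p\,\delta^{-1}\log(1/\eta))^C)$.
\end{itemize}
Both exponents are at least $1$. The first problem asks for constant accuracy, and the second for essentially exact answers.

\paragraph{Sketches of higher order.}
One direction follows by applying Lemma~\ref{lem:main} repeatedly.

\begin{lemma}\label{lem:up}
$\beta_G\le\beta_M$.
\end{lemma}

\begin{proof}
Fix $\beta>\beta_M$, its constant $C$, and an integer $r$. On every suffix of the $T$ factors, let the operator of order $0$ be zero. Define its operator of order $j$ by applying Lemma~\ref{lem:main}, with a fresh chain, to the operators of order $j-1$ on the shorter suffixes. On the empty suffix this gives $1$. The operator $N$ of order $r$ on all factors has error $(4T/m)^r$. So Lemma~\ref{lem:matvec} applies with $\eps=1/16$ and $m=\Theta(T(n/\delta)^{1/r})$.

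Unrolling the recursion writes $N$ as a signed sum of at most $(2T+1)^r$ operators $S^\top S$. Each $S$ is a tensor product of at most $r$ maps of the form $L_t$ or $\bar L_t$, acting on consecutive groups of factors. So $S\phi(x_i)$ is a tensor product of at most $r$ vectors, each of dimension at most $p=qm$. These vectors come from at most $rT$ chains, and take $n^{1+2/r}\poly(T,q,1/\delta)$ operations to compute.

We have $p^r\ge n$. After padding and rescaling, each term $(\Phi S^\top)(\Phi S^\top)^\top w$ of $y$ therefore costs two multilinear evaluations of size $p^r$.

It remains to choose the precision. An extra Euclidean error of $\lambda\|w\|/16$ in $y$ raises $\eps$ only to $1/8$. The vector $y$ is linear in $w$. It is a polynomial of degree $O(T)$, with $2^{\tO(T)}$ terms, in the entries of the $\phi_t(x_i)$ and of the Gaussian projections. With probability $1-\delta$ all these entries are $\tO(1)$. So it suffices to round them to $\tO(T)$ bits and to take $\log(1/\eta)=\tO(T)$. We give each evaluation failure probability $\delta/(2T+1)^r$, and rescale $\delta$ by a constant.

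The total time is $n^{\beta+\max(C,2)/r}\,\poly(d,1/\delta,\log(n/\lambda))$. Now let $r$ grow.
\end{proof}

\paragraph{Tensors as finite differences.}
For the other direction, replace a tensor $z$ by the $2^r$ points $h(s_1z^1,\dots,s_rz^r)\in\R^{rp}$, for $s\in\{-1,1\}^r$, with weights $(2h)^{-r}\prod_js_j$. The RKHS inner product of the weighted sets for $z$ and $\tilde z$ factors over $j$, and equals
\begin{equation}\label{eq:diff}
\prod_{j=1}^r e^{-h^2(\|z^j\|^2+\|\tilde z^j\|^2)/2}\;\frac{\sinh(h^2\ip{z^j}{\tilde z^j})}{h^2}=\ip z{\tilde z}+O_r(h^2).
\end{equation}
Constant relative error can then be amplified by iterating on the residual.

\begin{lemma}\label{lem:down}
$\beta_M\le\beta_G$.
\end{lemma}

\begin{proof}
Let $B$ be $Z$ stacked on top of the $n\times n$ identity, and let $\Gamma=BB^\top$. Every row of $B$ is a product tensor. Replace each row by points as above. Let $G$ be the Gram matrix of these $2^{r+1}n$ points, and let the $2n$ columns of $A$ be their weight vectors.

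Fix $\mu\le1/4$ and write $\|u\|_*^2=u^\top(\Gamma+\mu I)u$. By (\ref{eq:diff}) we can choose $h$ and then $\lambda$, both at least $(\mu/n)^{O_r(1)}$, so that
\[
\|A^\top GA-\Gamma\|+\lambda\|A\|^2\le\mu/8 .
\]
In particular $\|Au\|_\lambda\le\|u\|_*$ for all $u$.

Given $w\in\R^{2n}$, compute $y'$ satisfying (\ref{eq:matvec}) for the weights $Aw$, and set $y=A^\top y'$. Then $|u^\top(y-\Gamma w)|\le\frac14\|u\|_*\|w\|_*$ for all $u$. Equivalently,
\[
y=BB^\top(w+v)+\mu v\qquad\text{for some $v$ with }\|v\|_*\le\tfrac14\|w\|_* .
\]
Split $y=(y_1,y_2)$ and $v=(v_1,v_2)$ according to the two blocks of $B$. Then $y_2-B^\top w=B^\top v+\mu v_2$ and $y_1-Zy_2=\mu(v_1-Zv_2)$. Both $\|B^\top v\|$ and $\sqrt\mu\|v\|$ are at most $\|v\|_*$. Hence
\begin{equation}\label{eq:step}
\|y_2-B^\top w\|\le\tfrac12\|w\|_*,\qquad \|y_1-Zy_2\|\le\sqrt{n\mu}\,\|w\|_* ,
\end{equation}
where $\|w\|_*\le\|B^\top w\|+\sqrt\mu\|w\|$.

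\smallskip\noindent\textbf{Computing $Z^\top c$:}
Start with $g_0=0$. In round $j$ use $w=(c,-g_j)$ and set $g_{j+1}=g_j+y_2$. Let $e_j=\|Z^\top c-g_j\|$. Then $\|B^\top w\|=e_j$ and $\|w\|\le1+\sqrt n+e_j$. So (\ref{eq:step}) gives $e_{j+1}\le\frac34e_j+\sqrt{n\mu}$.

\smallskip\noindent\textbf{Computing $Zc$:}
Start with $c_0=c$. In round $j$ use $w=(0,c_j)$ and set $c_{j+1}=c_j-y_2$. By (\ref{eq:step}), $\|c_{j+1}\|\le\frac34\|c_j\|$, and the vectors $y_1$ from the first $j$ rounds sum to $Z(c-c_j)$ up to an error of $O(\sqrt{n\mu})$.

\smallskip
Take $\mu$ to be a small multiple of $\eta^2/n$. Both procedures reach error $\eta/2$ in $O(\log(n/\eta))$ rounds, and the remaining $\eta/2$ covers rounding to $O_r(\log(n/\eta))$ bits. We divide $\delta$ among the rounds. Each round uses $2^{r+1}n$ points in dimension $rp$, with $\log(1/\lambda)=O_r(\log(n/\eta))$.
\end{proof}

\paragraph{Cliques.}
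Cliques of size $k$ in a $p$-vertex graph can be detected in time $p^{\omega k/3+O(1)}$. The \emph{$k$-clique hypothesis} (see \cite{ABV18}) states that $\omega/3$ cannot be replaced by a smaller constant.

\begin{theorem}\label{thm:equiv}
We have $\beta_G=\beta_M\le(\omega+1)/2$. Under the $k$-clique hypothesis, $\beta_G\ge2\omega/3\ge4/3$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:up} and~\ref{lem:down} give the equality. Grouping the $r$ factors into two halves, as in the proof of Lemma~\ref{lem:time}, solves multilinear evaluation with $O(\MM(n,p^{\lceil r/2\rceil}))$ operations. This gives the upper bound.

For the lower bound, take a graph on $p$ vertices, padded so that $p$ is a power of $4$. Index the rows and columns of $Z$ by $r$-tuples of vertices. If a row's tuple is an $r$-clique, let each of its $r$ factors be $p^{-1/2}$ times the indicator vector of its common neighborhood. Otherwise let the row be zero. Let $c$ be $n^{-1/2}$ times the indicator vector of the tuples that are $r$-cliques.

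The entries of $Zc$ then sum to $1/n$ times the number of ordered $2r$-cliques. So $\eta=1/n^2$ suffices to count them. For any $\beta>\beta_M$ this detects $2r$-cliques in time $p^{\beta r+O(1)}$, and the hypothesis forces $\beta/2\ge\omega/3$.
\end{proof}

\section{Discussion}

We have shown that relative error for the Gaussian kernel distance does not cost $1/\eps^2$ time per point, even for oblivious sketches. We close with two remarks on the construction and with the gaps that remain.

\subsection{Remarks on the Sketch}

\paragraph{Sketch length.}
The sketch still has at least $1/\eps^2$ coordinates, and an unbiased bilinear estimator cannot avoid this. Suppose $N$ acts on $\R^Q$, has rank at most $D$, has error $\alpha$, and satisfies $\E[N]=I$. Since $(\mathrm{tr}\,N)^2\le D\|N\|_F^2$,
\[
\alpha Q^2\ge\E\|N-I\|_F^2=\E\|N\|_F^2-Q\ge Q^2/D-Q .
\]
So $\alpha\ge1/D-1/Q$. The saving comes from processing many points together, which is why it is consistent with the lower bounds in \cite{CP17,MSW26}.

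\paragraph{Fast matrix multiplication.}
With schoolbook multiplication our sketch gives no speedup, and we make no claim about practical running times. For Gram matrix products this seems inherent. By Lemma~\ref{lem:down} and the proof of Theorem~\ref{thm:equiv}, any exponent below $2$ yields a $k$-clique algorithm with exponent $ck+O(1)$ for some $c<1$. All known algorithms of that kind use fast matrix multiplication.

\subsection{Remaining Gaps}

For $\omega=9/4$, the bounds of Theorem~\ref{thm:equiv} are $1.5$ and $1.625$. Closing this gap is now a question about multilinear forms alone. For a single kernel distance, we do not know whether $1/\eps$ time per point is optimal. Finally, Theorem~\ref{thm:matvec} holds for each fixed $w$. We do not know how to build, in subquadratic time and for very small $\lambda$, one linear operator that satisfies (\ref{eq:matvec}) for all $w$ at once.

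\end{document}
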